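# ONE BODY OR TWO? WHEN UNLABELED VIDEO OF OPTIMAL DEMONSTRATORS IDENTIFIES THE PHYSICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Video of a skilled demonstrator shows the sum of what the environment does and what the demonstrator does about it. A learner with a different body needs the first term. We determine when video alone separates the two. In our model, video shows the full state of a nondegenerate diffusion on a $d$-dimensional torus. Demonstrators share the passive dynamics, have at least two independent actuators, and act optimally with quadratic effort toward sufficiently varied goals. The dynamics, bodies and goals are unknown smooth functions. We prove three results. **(i)** The law of a clip of any positive length, with no action, goal or body labels, determines the passive dynamics exactly up to the vector fields that are gradients for every body. Without further information, one body is never enough. **(ii)** For $d\ge3$, any body together with a generic second body leaves no ambiguity. Unlabeled video then determines the physics and the effects of the demonstrators' continuous actions. **(iii)** For $d\ge4$, unit noise, and almost every pair of constant, fully actuated bodies, video attains the same minimax rate for the physics as video with action labels. This last result uses clips grouped by body and goal, with two nondegenerate goals per body.

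## 1 INTRODUCTION

In embodied in-context learning (ICL), a learner watches a demonstrator and then predicts its own behavior under the same hidden physical conditions. Anonymous (2026) ask whether video or action trajectories supply the information that this requires. Their experiments show that the answer changes when the demonstrator adapts to the physics. In one task, video of an adaptive demonstrator gives 45.70% success, no demonstration gives 49.32%, and actions give 73.83%. Their theory treats responses that are linear in a hidden task vector and does not model this adaptation.

Adaptation creates an attribution problem. An object that moves left may be sliding, or it may be pushed. Action labels settle the matter, but most video has none, and it rarely states the goal either. Optimality alone does not settle it, because different physics can be paired with different goals to produce the same motion.

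In this work, we show that a difference between bodies, usually treated as an obstacle to learning from video, can settle it. An optimal demonstrator pushes along a gradient, and its body defines the geometry in which that gradient is taken. Varied goals reveal this geometry. The only part of the physics that can still be mistaken for the demonstrator's doing is then a gradient in that geometry. Two generic geometries in dimension at least three have no nonzero gradient field in common.

We work with fully observed, nondegenerate diffusions on a torus, quadratic effort, and bodies with at least two independent actuators. Our results give three findings. **(i) The ambiguity of unlabeled video has an exact description.** Under a goal-diversity condition that holds generically, the physics compatible with the clips form a translate of the space of gradient fields common to all bodies (Theorem 1). A learner can predict its own optimal behavior exactly if and only if this space is zero. **(ii) Two generic bodies suffice.** The space is infinite-dimensional for one body and zero for a generic pair when $d\ge3$ (Theorem 2). This includes fully actuated bodies, each of which can produce every velocity at every state. **(iii) A second body can replace action labels at finite context.** For grouped clips, unit noise and generic constant, fully actuated bodies in dimension $d\ge4$, two nondegenerate goals per body give the minimax rate of labeled data (Theorem 3).

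## 2 RELATED WORK

**Embodied In-Context Learning.** Anonymous (2026), building on Kim & Suzuki (2024), characterize exact cross-embodiment prediction by linear attention in the infinite-context limit. They separate missing information from missing capacity. We characterize the missing information for every predictor, in a nonlinear model whose demonstrations come from optimal control.

**Latent Actions from Video.** LAPO and Genie learn action representations from video (Schmidt & Jiang, 2024; Bruce et al., 2024). Lachapelle (2025) proves identifiability for finitely many actions and deterministic transitions. The closest result is due to Schur (2026), who recovers finitely many actions and their transition kernels from diverse policies. It requires demonstrator labels, one shared action model, and at least as many demonstrators as actions. Liu et al. (2026) use embodiment labels to recover a continuous latent action up to a bijection. These works do not assume optimality, so their settings and ours are not nested. We use optimality to handle continuous actions without labels and to separate the passive dynamics from the action (Table 1).

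Table 1: **Inputs and conclusions of related identifiability results.**

| Work | Actions seen | Demonstrator labels | Dynamics known | Recovered |
|---|---|---|---|---|
| Cao et al. (2021) | ✓ | ✓ | ✓ | Reward |
| Lachapelle (2025) | ✗ | ✗ | ✗ | Discrete actions |
| Schur (2026) | ✗ | ✓ | ✗ | Discrete actions, transitions |
| Liu et al. (2026) | ✗ | ✓ | ✗ | Actions up to a bijection |
| Theorems 1–2 | ✗ | ✗ | ✗ | Physics, bodies up to scale, action effects |

**Inference from Optimal Behavior.** Our one-body ambiguity is a relative of potential shaping (Ng et al., 1999). Cao et al. (2021) and Rolland et al. (2022) recover a shared reward by intersecting the shaping ambiguities of experts in different known environments. We borrow the idea of intersecting ambiguities. Here the shared object is the physics, no reward is shared, and the spaces to be intersected must themselves be recovered. Dvijotham & Todorov (2010) infer costs from state transitions given the passive dynamics. Reddy et al. (2018) infer an agent's dynamics model from its actions on known tasks. Recovering a positive definite tensor from fields $G\nabla w$ also arises in conductivity imaging (Bal et al., 2014). Our argument allows singular $G$ and uses the orbit theorem of Sussmann (1973).

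## 3 EMBODIMENT DIVERSITY IN EMBODIED ICL

### 3.1 From Fixed Responses to Optimal Demonstrators

The state lies in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. All coefficients are smooth. The state evolves as
$$dX_t=\big(f(X_t)+B(X_t)u_t\big)\,dt+a(X_t)^{1/2}dW_t. \tag{1}$$
The vector field $f$ is the *physics*, $a\succ0$ is the noise covariance, and $B(x)\in\mathbb R^{d\times m}$ is the *body*. A demonstrator with *goal* $q:\mathbb T^d\to\mathbb R$ and discount $\rho>0$ minimizes
$$\mathbb E\int_0^\infty e^{-\rho t}\big(q(X_t)+\tfrac12|u_t|^2\big)dt.$$
Any positive definite, state-dependent effort matrix can be absorbed into $B$.

Write $G=BB^\top$. The value function $V$ solves
$$\rho V=q+f\cdot\nabla V-\tfrac12\nabla V\cdot G\nabla V+\tfrac12\operatorname{tr}(a\nabla^2V). \tag{2}$$
The optimal action is $u=-B^\top\nabla V$, and the resulting *closed-loop drift* is
$$b=f-G\nabla V. \tag{3}$$
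We call $Bu=-G\nabla V$ the *action effect*. It does not depend on how the actuators are parameterized. A body is *controllable* if any two states can be joined by forward and backward flows of the columns of $B$.

### 3.2 Unlabeled Video and Goal Diversity

> **Assumptions for the population analysis**
>
> **Worlds.** A world consists of $f$, $a$, an initial law, and finitely many bodies $B_1,\dots,B_K$, each of rank at least two at every state. Body $i$ has a positive sampling probability, a discount $\rho_i$, and a distribution of goals under which $\|\nabla V\|_\infty$ is essentially bounded.
>
> **Sampling.** Each clip draws a body, a goal from that body's distribution, and an independent initial state. It records $(X_t)_{0\le t\le T}$ for a fixed $T>0$.
>
> **Learner.** The learner sees only the clips and is told no component of the world, including $K$. In the infinite-context limit, it knows the *clip law*.

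We say that the goals of a body are *diffuse* if $\ell(V)$ has no atoms for every nonzero continuous linear functional $\ell$ on $C^1(\mathbb T^d)$ that vanishes on constants. One real parameter of variation is generically enough.

**Proposition 1 (Generic goals are diffuse).** *Fix $f,a,B,\rho$ and $p\ge1$. There is a residual, hence dense, set of families $q\in C^\infty(\mathbb T^d\times\mathbb T^p)$ for which the goals $q(\cdot,g)$ are diffuse whenever $g$ has a density on $\mathbb T^p$.*

For example, $g$ may be the location of a target.

### 3.3 Theoretical Analysis

Define the gradient space of each body and the *common gradient space*:
$$\mathcal G_i=\{G_i\nabla\varphi:\varphi\in C^\infty(\mathbb T^d)\},\qquad \mathcal N=\bigcap_{i=1}^K\mathcal G_i. \tag{4}$$

**Theorem 1 (What unlabeled video determines).** *Let $\mathcal W$ be a world in which every body has diffuse goals. Let $\mathcal W'$ range over all worlds with the same clip law. These may have a different number of bodies, and their goals need not be diffuse.*

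*(a) A smooth field $f'$ is the physics of some $\mathcal W'$ if and only if $f'-f\in\mathcal N$.*

*(b) Every $\mathcal W'$ has $a'=a$. Each body of either world matches a body of the other, in the sense that $G_i=\lambda G'_j$ for a smooth $\lambda>0$ with $G_i\nabla\lambda=0$. If body $i$ is controllable, $\lambda$ is constant.*

*(c) If $\mathcal N=\{0\}$, every $\mathcal W'$ has the same joint law of video and action effect as $\mathcal W$. If, in addition, two matched bodies are controllable and have the same discount, then goals that give them the same closed-loop drift satisfy $q'=\lambda q+\mathrm{const}$.*

Every element of $\mathcal N\setminus\{0\}$ matters to every learner.

**Corollary 1 (Exact learner prediction).** *Under the assumptions of Theorem 1, give the learner any known body, goal, discount and initial state. The clip law determines the law of the learner's optimal trajectory if and only if $\mathcal N=\{0\}$.*

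With one body, $\mathcal N=\mathcal G_1$ is infinite-dimensional, so neither more clips nor more goals make exact prediction possible. A second body does.

**Theorem 2 (Two generic bodies suffice).** *Let $d\ge3$ and let $B_1,B_2$ be any two bodies. Let $\mathcal P$ be the finite-dimensional space of matrices of the shape of $B_2$ whose entries are trigonometric polynomials of degree at most $4d$ in each variable. For Lebesgue-almost every $P\in\mathcal P$, the pair $(B_1,B_2+P)$ has $\mathcal N=\{0\}$. For $d=2$, the same holds for three bodies when the last two are perturbed in this way.*

Small perturbations preserve the rank assumption. The exceptional set does not depend on the physics, the noise or the goals. A good pair of bodies with diffuse goals therefore identifies *every* smooth $f$.

The demonstrators also need not plan correctly. Equation (2) makes every smooth $V$ the value of some goal. The conclusions about physics, bodies and action effects thus apply to demonstrators that act greedily with respect to arbitrary smooth critics, provided the critics satisfy the boundedness and diffuseness conditions.

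The proof first recovers the distribution of closed-loop drifts from the clips. By Equation (3), this distribution lives on the affine spaces $f+\mathcal G_i$. Integration around loops that a body can trace shows that these spaces are rigid: one cannot be approximated from within another unless the two coincide. The spaces are therefore identifiable, and $f$ lies in their intersection. Proofs and examples appear in Appendix A.

## 4 A SECOND BODY VERSUS ACTION LABELS

We consider two further questions:

- **Q1: What removes the ambiguity when only one body is available?**
- **Q2: At finite context, how much is lost by replacing action labels with a second body?**

### 4.1 Side Information for One Body

**Proposition 2 (One body).** *Consider two one-body worlds with the same clip law, the first of which has diffuse goals. Then $f=f'$ in each of the following cases.*

*(a) The joint laws of video and actions agree.*

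*(b) The first body is controllable and the discounts agree. In both worlds, the goal almost surely has a unique minimizer, its target. The targets have the same distribution in the two worlds, and this distribution has full support.*

**Q1: Actions suffice, and so does the distribution of targets.** Under the conditions of (b), it is enough to know that targets are uniform over the workspace. No individual clip needs a label.

### 4.2 Estimation at Finite Context

**Setting.** Let $d\ge4$, $a=I$ and $T=1$, with uniform initial states. There are two bodies with unknown constant matrices $G_1,G_2\succ0$. Each has two fixed, unknown goals, with values $V_{i1},V_{i2}$. We observe $n$ independent clips for each of the four pairs $(i,j)$, grouped by pair.

Hats denote Fourier coefficients. For $k\in\mathbb Z^d\setminus\{0\}$, let $\theta_k$ be the sine of the angle between $G_1k$ and $G_2k$. For an integer $s\ge2$ and $L,\kappa>0$, the class $\mathcal C$ is defined by
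$$\|f\|_{C^s}\le L,\qquad \|\nabla V_{ij}\|_{C^s}\le L,\qquad \kappa I\preceq G_i\preceq\kappa^{-1}I, \tag{5}$$
$$|\widehat V_{i1}(k)-\widehat V_{i2}(k)|\ge\kappa\quad\text{for }k\in\{e_1,\dots,e_d,\mathbf 1\}, \tag{6}$$
$$\theta_k\ge\kappa|k|^{-3/2}\ \ (k\ne0),\qquad \sum_{0<|k|\le R}\theta_k^{-2}\le\kappa^{-1}R^d\ \ (R\ge1). \tag{7}$$
Here $\mathbf 1=e_1+\dots+e_d$. Condition (6) separates the goals, and (7) separates the bodies.

**Theorem 3 (Video attains the labeled rate).** *Let $d\ge4$. Almost every positive definite pair $(G_1,G_2)$ satisfies (7) for some $\kappa>0$. For fixed $s,L$ and every sufficiently small fixed $\kappa$,*
$$\inf_{\tilde f}\ \sup_{\mathcal C}\ \mathbb E\|\tilde f-f\|_{L^2}^2\asymp n^{-2s/(2s+d)}, \tag{8}$$
*whether $\tilde f$ sees video alone or video and actions. If it sees only the video of one body, the minimax risk is bounded below by a positive constant for all $n$.*

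**Q2: Only a constant factor is lost.** The rate in (8) is the usual one for a directly observed drift (cf. Nickl & Ray, 2020). It is attained although $G_1k$ and $G_2k$ come arbitrarily close to parallel for every pair of bodies. In dimension at least four, such frequencies are too rare to affect the rate.

## 5 CONCLUSION

For optimally controlled diffusions with diffuse goals, unlabeled video determines the physics exactly up to the gradient fields that all demonstrators share. One body always leaves an ambiguity that affects the learner, and a generic second body removes it when $d\ge3$. In this model, varying the body supplies information that varying the task cannot.

The analysis requires a fully visible state, shared passive dynamics, quadratic effort and noise in every direction. It does not cover mechanical systems with noise only in the velocities. Theorem 1 gives no rate for ungrouped clips, and Theorem 3 covers only the setting of Section 4.2.

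## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendix A contains all proofs and states the classical results that they use.

## REFERENCES

Anonymous. Video or action? Demonstration modality matters in embodied in-context learning. Under review at ICLR 2027, 2026.

G. Bal, C. Guo, and F. Monard. Inverse anisotropic conductivity from internal current densities. *Inverse Problems*, 30, 2014.

J. Bruce et al. Genie: Generative interactive environments. In *ICML*, 2024.

H. Cao, S. N. Cohen, and Ł. Szpruch. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

K. Dvijotham and E. Todorov. Inverse optimal control with linearly-solvable MDPs. In *ICML*, 2010.

W. H. Fleming and H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*. Springer, 2006.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

J. Kim and T. Suzuki. Transformers learn nonlinear features in context: Nonconvex mean-field dynamics on the attention landscape. In *ICML*, 2024.

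N. V. Krylov. *Lectures on Elliptic and Parabolic Equations in Hölder Spaces*. AMS, 1996.

S. Lachapelle. On the identifiability of latent action policies. *arXiv:2510.01337*, 2025.

O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations*. Academic Press, 1968.

H. Liu, F. Feng, M. Fu, X. Wang, H. Lu, and B. Huang. SCAR: Self-supervised continuous action representation learning. *arXiv:2605.16412*, 2026.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Annals of Statistics*, 48, 2020.

S. Reddy, A. D. Dragan, and S. Levine. Where do you think you're going? Inferring beliefs about dynamics from behavior. In *NeurIPS*, 2018.

P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. In *NeurIPS*, 2022.

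D. Schmidt and M. Jiang. Learning to act without actions. In *ICLR*, 2024.

F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. *arXiv:2603.17577*, 2026.

H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Transactions of the AMS*, 180, 1973.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A THEORETICAL DEFINITIONS AND PROOFS

### A.1 Control Model and Conventions

**Value functions.** We use the following classical facts. For smooth $q$, Equation (2) has a unique smooth solution, by the maximum principle and the estimates for uniformly elliptic equations with quadratic gradient growth (Ladyzhenskaya & Ural'tseva, 1968). The feedback $-B^\top\nabla V$ is optimal (Fleming & Soner, 2006). Write
$$\mathcal L_b=b\cdot\nabla+\tfrac12\operatorname{tr}(a\nabla^2).$$
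The linearization $\rho-\mathcal L_b$ of (2) is an isomorphism $C^{r+2,\alpha}\to C^{r,\alpha}$. By the implicit function theorem, $V$ depends smoothly on $q$ in these spaces. Conversely, solving (2) for $q$ realizes any smooth $V$ as a value function.

**Change of physics.** Suppose that $G=\lambda G'$ with $\lambda$ constant, $f'=f+G\nabla\varphi$, and $V'=\lambda(V+\varphi)+c$, with the same $a$ and $\rho$. Substitution in (2) and (3) gives $b'=b$ and
$$q'=\lambda(q+\psi)+\rho c,\qquad \psi=\rho\varphi-f\cdot\nabla\varphi-\tfrac12\nabla\varphi\cdot G\nabla\varphi-\tfrac12\operatorname{tr}(a\nabla^2\varphi). \tag{9}$$
The function $\psi$ does not depend on the goal.

**Controllability.** If $G\nabla w=0$, then $B^\top\nabla w=0$. For a controllable body, $w$ is then constant.

### A.2 Population Identifiability

#### A.2.1 From clips to closed-loop drifts

The first step combines two standard tools, analyticity of diffusion semigroups and the ergodic theorem.

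**Lemma 1.** *Let $dX=b(X)dt+a(X)^{1/2}dW$. Suppose that $b$ is a random smooth field with $\|b\|_\infty$ essentially bounded, and that $b$, $X_0$ and $W$ are independent. Then the law of $(X_t)_{t\le T}$ determines $a$ and the law of $b$.*

*Proof.* Let $\delta=T/2$. Quadratic variation recovers $a(X_\delta)$ from the path. Since $X_\delta$ has a positive density, $a$ is determined.

We next extend the law in time. For complex $w\in H^1$, the quadratic form of $-\mathcal L_b$ is $D(w)+E(w)$, where
$$D(w)=\tfrac12\int\nabla w\cdot a\nabla\bar w,\qquad E(w)=-\int\big((b-\tfrac12\operatorname{div}a)\cdot\nabla w\big)\bar w.$$
We have $|E(w)|\le\frac12D(w)+C\|w\|_2^2$ uniformly in $b$. Hence the form of $2C-\mathcal L_b$ takes values in the sector $|\arg z|\le\pi/4$. It follows that $S^b_z=e^{z\mathcal L_b}$ is holomorphic on $|\arg z|<\pi/4$, with $L^2$ operator norm at most $e^{2C\operatorname{Re}z}$ (Kato, 1966, Chapter IX).

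Let $p^b$ be the density of $X_\delta$ given $b$. The driftless density at time $\delta$ is bounded. Girsanov's theorem and Cauchy–Schwarz therefore give $\int|w|p^b\le C\|w\|_2$, so $\|p^b\|_2\le C$ uniformly in $b$.

For continuous $w_0,\dots,w_r$,
$$\mathbb E\prod_{l=0}^r w_l(X_{\delta+t_1+\dots+t_l})=\mathbb E\int p^b\,w_0\,S^b_{t_1}\big(w_1S^b_{t_2}(\cdots S^b_{t_r}w_r)\big).$$
The uniform bounds make the right side holomorphic in $(t_1,\dots,t_r)$ on a product of sectors. The clip law gives its values for positive times with $\sum_l t_l<T/2$, and hence for all positive times. This determines the law of $(X_t)_{t\ge\delta}$.

Given $b$, the diffusion is ergodic with a smooth positive invariant density $m_b$. For each $w$ in a countable dense subset of $C(\mathbb T^d)$, almost surely,
$$\frac1t\int_\delta^t w(X_v)\,dv\to\int w\,m_b,\qquad \frac1t\int_\delta^t w(X_v)\,dX_v\to\int w\,b\,m_b.$$
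The integrals on the left are limits in probability of Riemann sums of the path. The joint law of all the limits is therefore determined. These limits form an injective Borel function of $b$. An injective Borel map between Polish spaces has a Borel inverse on its image, so the law of $b$ is determined. □

#### A.2.2 Rigidity of gradient spaces

The *orbit* of a point under a family of smooth vector fields is the set reached by finitely many forward and backward flows. Sussmann's theorem states that each orbit is an immersed submanifold to which the fields are tangent. In particular, an integral curve of a linear combination of the fields stays in one orbit.

**Lemma 2.** *Let $G,G'$ be smooth positive semidefinite matrix fields of rank at least two everywhere. Suppose that every bounded linear functional $\mu$ on continuous vector fields that vanishes on all $G'\nabla w$ also vanishes on all $G\nabla w$, where $w\in C^\infty$. Then $G=\lambda G'$ for a smooth $\lambda>0$ with $G\nabla\lambda=0$, and the two gradient spaces coincide.*

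*Proof.* Fix $x$. Choose a basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ with every $G'(x)\xi_l\ne0$. Choose $\xi$ such that $G'(x)\xi$ is not a multiple of any $G'(x)\xi_l$. Such $\xi$ are dense, because the rank is at least two. Let $\gamma$ be a short embedded integral arc of $G'\xi$ through $x$, along which $G'\xi$ remains linearly independent of each $G'\xi_l$.

**Closing the arc.** By the orbit theorem, we can return from the end of $\gamma$ to its start along finitely many arcs $\gamma_j$ with $\dot\gamma_j=G'\eta_j$, where $\eta_j\in\{\pm\xi_1,\dots,\pm\xi_d\}$. Each $\gamma_j$ meets $\gamma$ at finitely many times, since the two curves would be tangent at an accumulation time. Define
$$\mu(Y)=\int\xi\cdot Y(\gamma(t))\,dt+\sum_j\int\eta_j\cdot Y(\gamma_j(t))\,dt.$$
By symmetry of $G'$, $\mu(G'\nabla w)$ is the integral of $dw$ around a closed loop, which is zero. The hypothesis gives $\mu(G\nabla w)=0$ for all smooth $w$.

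**Localizing.** Take an interior point of $\gamma$ that is not on the return path. For $w$ supported near this point,
$$\int(G\xi\cdot\nabla w)(\gamma(t))\,dt=0.$$
Use local coordinates $z$ in which $\gamma(t)=(t,0,\dots,0)$. The choices $w=z_l\chi$, with $l\ge2$ and $\chi$ an arbitrary test function, show that the transverse components of $G\xi$ vanish on $\gamma$. The choice $w=\chi$ then shows that its tangential component is locally constant. Only finitely many points were excluded, so continuity gives
$$G\xi=c\,G'\xi\quad\text{along }\gamma,\text{ for a constant }c. \tag{10}$$

**Varying the direction.** By density, $G(x)\xi$ and $G'(x)\xi$ are linearly dependent for every $\xi$. Write $G(x)\xi=c_\xi G'(x)\xi$ when $G'(x)\xi\ne0$. If $G'(x)\xi$ and $G'(x)\eta$ are independent, expanding $G(x)(\xi+\eta)$ gives $c_\xi=c_\eta$. Since the rank is at least two, all $c_\xi$ agree. Thus $G=\lambda G'$, where $\lambda=\operatorname{tr}G/\operatorname{tr}G'$ is smooth and positive.

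By (10), $G'(x)\xi\cdot\nabla\lambda(x)=0$ for a dense set of $\xi$. Hence $G'\nabla\lambda=G\nabla\lambda=0$. Finally, $G\nabla w=G'\nabla(\lambda w)$ and $G'\nabla w=G\nabla(w/\lambda)$, so the gradient spaces coincide. □

#### A.2.3 Proof of Theorem 1

*Proof.* **Necessity.** By Lemma 1, the two worlds have the same $a$ and the same law of $b$. Draw $b$ from this law. Then draw each world's body index and value function conditionally on $b$. This gives $(I,V,J,V')$ with
$$f-G_I\nabla V=f'-G'_J\nabla V'\quad\text{almost surely}. \tag{11}$$
Every body of either world belongs to a pair $(i,j)$ with $\mathbb P(I=i,J=j)>0$. Fix such a pair.

Let $\mu$ be a bounded linear functional that vanishes on $\mathcal G'_j$, and set $\ell(w)=\mu(G_i\nabla w)$. This functional is continuous on $C^1$ and vanishes on constants. By (11), $\ell(V)=\mu(f-f')$ with positive probability given $I=i$. Diffuseness forces $\ell=0$.

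Lemma 2 now gives (b) and $\mathcal G_i=\mathcal G'_j$. Evaluating (11) at one outcome with $(I,J)=(i,j)$ gives
$$f'-f=G'_j\nabla V'-G_i\nabla V\in\mathcal G_i.$$
This holds for every $i$, so $f'-f\in\mathcal N$.

**Sufficiency.** Suppose that $f'-f=G_i\nabla\varphi_i$ for every $i$. Keep the noise, initial law, bodies, sampling probabilities and discounts. Replace each goal $q$ of body $i$ by $q+\psi_i$, with $\psi_i$ given by (9). Its value under $f'$ is $V+\varphi_i$, and its closed-loop drift is unchanged. This is a world with physics $f'$ and the same clip law, which completes (a).

**Actions and goals.** If $\mathcal N=\{0\}$, then $f'=f$. The action effect is $(b-f)(X_t)$. The joint law of $(b,X)$ is fixed by $a$, the initial law and the law of $b$, which proves the first claim in (c). For the second, equal drifts give $G_i\nabla(V'/\lambda-V)=0$. Hence $V'=\lambda V+c$, and (9) applies with $\varphi=0$. □

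#### A.2.4 Proof of Corollary 1

*Proof.* If $\mathcal N=\{0\}$, then $f$ and $a$ are determined, and so is the learner's control problem.

Otherwise, take a world with the same clip law and $f'\ne f$. Let $(G,q,\rho)$ describe the learner, and let $U,U'$ be its values in the two worlds. If its trajectory laws agreed, Lemma 1 would give a common closed-loop drift $b$. By (2) and (3), both values would then solve
$$\rho U=q+b\cdot\nabla U+\tfrac12\nabla U\cdot G\nabla U+\tfrac12\operatorname{tr}(a\nabla^2U).$$
At a maximum of $U-U'$, the gradients agree and the Hessian of the difference is negative semidefinite. Hence $U\le U'$, and by symmetry $U=U'$. This gives $f=b+G\nabla U=f'$, a contradiction. □

### A.3 Generic Bodies and Goals

#### A.3.1 Proof of Theorem 2

*Proof.* We count dimensions, as in Thom's transversality theorem. An *$r$-jet* at $x$ is a Taylor polynomial of degree $r$ there. Scalar $r$-jets form a space of dimension $N_r=\binom{r+d}{d}$. Take $r=4d$. The space $\mathcal P$ realizes every matrix-valued $r$-jet at every point.

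Write $B=B_2+P$. Consider tuples $(x,P,\varphi_1,\varphi_2)$ in which the $\varphi_i$ are $(r+1)$-jets at $x$ and
$$y:=B(x)^\top\nabla\varphi_2(x)\ne0.$$
They form a manifold of dimension $d+\dim\mathcal P+2N_{r+1}$. Let $F$ send a tuple to the $r$-jet at $x$ of $BB^\top\nabla\varphi_2-G_1\nabla\varphi_1$. This is a smooth map into $\mathbb R^{dN_r}$.

**The map is a submersion.** Given a vector-valued $r$-jet $c$, vary $P$ in a direction with $r$-jet $c\,y^\top/|y|^2$. The variation of $F$ is the $r$-jet of $Mc$, where
$$M(z)=\frac{\big(y\cdot B(z)^\top\nabla\varphi_2(z)\big)I+B(z)\,y\,\nabla\varphi_2(z)^\top}{|y|^2}.$$
At $z=x$, this is the identity plus a rank-one matrix of trace one, so $\det M(x)=2$. Multiplication by $M$ is therefore invertible on $r$-jets, and $F$ is a submersion.

**Counting.** The manifold $F^{-1}(0)$ has dimension $\dim\mathcal P+d+2N_{r+1}-dN_r$. For $d\ge3$,
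$$dN_r-2N_{r+1}=\Big(d-2-\frac{2d}{4d+1}\Big)N_r>\frac{N_r}2>d.$$
Its dimension is thus less than $\dim\mathcal P$, so its projection to $\mathcal P$ is a null set. If $(B_1,B_2+P)$ has a nonzero common gradient field, the jets of the two potentials at a point where the field is nonzero give an element of $F^{-1}(0)$. Hence $P$ lies in this null set.

For $d=2$ and three bodies, impose the equation for each of the two perturbed bodies. Each equation is submersive in its own perturbation. The required inequality becomes $4N_8-3N_9=180-165>2$. □

#### A.3.2 Proof of Proposition 1

*Proof.* By Appendix A.1, $q\mapsto V$ is a homeomorphism of $C^\infty(\mathbb T^d\times\mathbb T^p)$. It suffices to find a residual set of value families. Define
$$E_g=\operatorname{span}\big(\{1\}\cup\{\partial_g^\alpha V(\cdot,g):|\alpha|\ge1\}\big),$$
and let $\mathcal R$ be the set of families for which $E_g$ is dense in $C^1(\mathbb T^d)$ for every $g$.

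**Families in $\mathcal R$ are diffuse.** All derivatives of positive order of a smooth function vanish almost everywhere on each of its level sets. If $\ell(V(\cdot,g))$ is constant on a set of positive measure, then $\ell$ vanishes on some $E_g$, so $\ell=0$.

**The set $\mathcal R$ is a countable intersection of open sets.** Let $(v_j)$ enumerate the nonconstant real Fourier basis of $\mathbb T^d$. Membership in $\mathcal R$ means that, for all $j$ and $r$, we have $\operatorname{dist}_{C^1}(v_j,E_g)<1/r$ for every $g$. For fixed $j,r$, this condition is open by compactness of $\mathbb T^p$.

**The set $\mathcal R$ is dense.** Let $(v'_j)$ be the corresponding basis of $\mathbb T^p$. For a trigonometric polynomial $V_0$ and $\varepsilon>0$, set
$$V(x,g)=V_0(x,g)+\varepsilon\sum_jc_jv_j(x)v'_j(g),$$
where $c_j>0$ decreases fast enough to make the sum real analytic. If $\ell\in(C^1)^*$ vanishes on one $E_g$, analyticity makes $\ell(V(\cdot,g))$ constant in $g$.

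Take Fourier coefficients in $g$. For some $N$ and some matrix $A$ depending only on $V_0$, we obtain $\ell(v_j)=0$ for $j>N$ and
$$\big(A+\varepsilon\operatorname{diag}(c_1,\dots,c_N)\big)(\ell(v_j))_{j\le N}=0.$$
The matrix is invertible for all but finitely many $\varepsilon$, and then $\ell=0$. By Hahn–Banach, $V\in\mathcal R$ for those $\varepsilon$. Letting $\varepsilon\to0$ proves density. □

### A.4 Proof of Proposition 2

*Proof.* **(a)** In the filtration generated by video and actions, $X$ has drift $f(X_t)+B(X_t)u_t$. Uniqueness of the semimartingale decomposition makes this equal to $f'(X_t)+B'(X_t)u_t$. Given the goal, $X_t$ has a positive density for $t>0$. By continuity, almost surely,
$$(f-f')(x)=(B-B')(x)B(x)^\top\nabla V(x)\quad\text{for all }x.$$
For fixed $x$, each coordinate of the right side is a linear functional of $V$ that is almost surely constant. By diffuseness, it is the zero functional. Thus $f=f'$.

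**(b)** We adapt the uniqueness argument for Kantorovich potentials (Villani, 2009). By Theorem 1, $G=\lambda G'$ with $\lambda$ constant, and $f'=f+G\nabla\varphi$ for some $\varphi$. Under the coupling (11), controllability gives $V'=\lambda(V+\varphi)+c$. By (9), the targets $\tau$ and $\tau'$ minimize $q$ and $q+\psi$, respectively. Therefore
$$\psi(\tau)-\psi(\tau')\ge q(\tau')-q(\tau)\ge0.$$
The left side has mean zero, since the targets have the same law. Uniqueness of the minimizer gives $\tau=\tau'$ almost surely.

Both $q$ and $q+\psi$ are then stationary at $\tau$, so $\nabla\psi(\tau)=0$. By full support, $\psi$ is a constant. Evaluating (9) at a maximum and a minimum of $\varphi$ gives $\rho\max\varphi\le\psi\le\rho\min\varphi$. Hence $\varphi$ is constant and $f'=f$. □

### A.5 Finite Context

#### A.5.1 The angle condition

**Lemma 3.** *For $d\ge4$, almost every positive definite pair satisfies (7) for some $\kappa>0$.*

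*Proof.* Fix $G_1$ and draw $G_2$ uniformly from a bounded open set of positive definite matrices. The vector $G_2k/|k|$ has bounded support and bounded density, uniformly in $k$. Hence $\mathbb P(\theta_k<t)\le Ct^{d-1}$. The series $\sum_{k\ne0}|k|^{-3(d-1)/2}$ converges for $d\ge4$, and almost surely no $\theta_k$ vanishes. Borel–Cantelli gives the first bound in (7).

For almost every pair, $H=G_1^{-1}G_2$ has distinct real eigenvalues $h_1,\dots,h_d$. In eigenvector coordinates,
$$|z\wedge Hz|^2=\sum_{i<j}(h_i-h_j)^2z_i^2z_j^2.$$
Invertible linear maps change sines of angles by bounded factors. It follows that $\theta_k\asymp r_k/|k|$, where $r_k$ is the distance from $k$ to the nearest eigenline.

Consider the shell $R\le|k|<2R$. It contains $O(R)$ lattice points with $r_k<1$, and each has $\theta_k^{-2}\le CR^3$. For $j\ge0$, it contains $O(R\,2^{j(d-1)})$ points with $2^j\le r_k<2^{j+1}$, and each has $\theta_k^{-2}\le CR^24^{-j}$. The shell therefore contributes at most
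$$CR^4+CR^3\sum_{1\le2^j\le2R}2^{j(d-3)}\le CR^d.$$
Summing over dyadic shells gives the second bound. □

#### A.5.2 A drift estimate with small bias

From here on, constants depend only on $d,s,L,\kappa$. We take $n$ large and set $R=\lceil n^{1/(2s+d)}\rceil$.

**Lemma 4.** *From the $n$ clips of one group, with drift $b$, one can construct estimates $c(k)=\widehat b(k)+\beta(k)+\zeta(k)$ for $|k|\le R$ such that*
$$\mathbb E\sum_{|k|\le R}|\beta(k)|^2\le CR^{-2s-4},\qquad \mathbb E|\zeta(k)|^2\le C/n.$$

*Proof.* We iterate the usual one-step bias correction. The density of $X_t$ solves $\partial_tp=\frac12\Delta p-\operatorname{div}(bp)$ with $p_0=1$. Since $\|b\|_{C^2}\le C$, the maximum principle and parabolic Schauder estimates (Krylov, 1996) show that $m=\int_0^1p_t\,dt$ satisfies $C^{-1}\le m\le C$ and $\|m\|_{C^2}\le C$.

Split the clips into $2(s+1)$ batches of comparable size and use two new batches in each round. In the first, sample each clip at an independent uniform time. A second-order kernel density estimate, clipped to $[C^{-1},C]$, gives $\tilde m$ with
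$$\sup_x\mathbb E|\tilde m(x)-m(x)|^2\le Cn^{-4/(4+d)}\le CR^{-4}.$$
Let $\tilde b$ be the estimate from the previous round, initially zero. Define $c(k)$ as the $k$th Fourier coefficient of $\tilde b$ plus the average, over the second batch, of
$$\int_0^1\frac{e^{-2\pi\mathrm ik\cdot X_t}}{\tilde m(X_t)}\big(dX_t-\tilde b(X_t)\,dt\big).$$

Given $(\tilde b,\tilde m)$, the bias $\beta(k)$ is the $k$th Fourier coefficient of $(m/\tilde m-1)(b-\tilde b)$. The conditional variance is at most $C(1+\|b-\tilde b\|_2^2)/n$. Put $\mathcal E=\mathbb E\|b-\tilde b\|_2^2$. Parseval's identity and the independence of $\tilde m$ and $\tilde b$ give
$$\mathbb E\sum_k|\beta(k)|^2\le CR^{-4}\mathcal E,\qquad \mathbb E|\zeta(k)|^2\le C(1+\mathcal E)/n. \tag{12}$$

The next estimate is $\sum_{|k|\le R}c(k)e^{2\pi\mathrm ik\cdot x}$. The Fourier tail of $b$ has squared norm at most $CR^{-2s}$, and $R^d/n\le CR^{-2s}\le CR^{-4}$. The new error is thus at most $C(R^{-2s}+R^{-4}\mathcal E)$. After $s$ rounds, $\mathcal E\le CR^{-2s}$. Applying (12) in the final round proves the lemma. □

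#### A.5.3 Proof of Theorem 3

*Proof.* Lemma 3 is the first assertion. It also lets us fix an instance with $f=0$ and $\|\nabla V_{ij}\|_{C^s}\le L/2$ that belongs to $\mathcal C$ for all small $\kappa$.

**Estimating the bodies.** Apply Lemma 4 to each group, obtaining $c_{ij}(k)$. Since $d\ge4$, each coefficient has mean squared error at most $CR^{-2s-4}$. For body $i$, set
$$z_k=\widehat b_{i1}(k)-\widehat b_{i2}(k)=\gamma_kG_ik,\qquad \gamma_k=-2\pi\mathrm i\,\big(\widehat V_{i1}(k)-\widehat V_{i2}(k)\big).$$
With $Z=[z_{e_1}\ \cdots\ z_{e_d}]$, we have
$$Z\operatorname{diag}(Z^{-1}z_{\mathbf 1})=\gamma_{\mathbf 1}G_i.$$
Dividing by the trace gives $\bar G_i=G_i/\operatorname{tr}G_i$. By (5) and (6), this rational formula is Lipschitz on a neighborhood of a compact set containing all admissible data.

Apply the formula to the estimated coefficients, using $I/d$ where it is undefined. Project the result onto the real symmetric matrices with trace one and eigenvalues at least $\kappa^2/d$. The resulting $\tilde G_i$ satisfy
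$$\mathbb E\Delta^2\le CR^{-2s-4},\qquad \Delta:=\sum_i\|\tilde G_i-\bar G_i\|.$$
Let $\Omega=\{\Delta\le c_0R^{-3/2}\}$ for a small constant $c_0$. Markov's inequality gives $\mathbb P(\Omega^c)\le CR^{-2s-1}$. On $\Omega$, condition (7) shows that the sine of the angle between $\tilde G_1k$ and $\tilde G_2k$ is at least $\theta_k/2$ for $0<|k|\le R$.

**Estimating the physics.** Let $Q_k$ fix $\tilde G_1k$ and annihilate both $\tilde G_2k$ and the orthogonal complement of their span. Set $Q_k=0$ if the two vectors are dependent, which includes $k=0$. Let $\tilde f$ have Fourier coefficients
$$(I-Q_k)c_{11}(k)+Q_kc_{21}(k),\qquad |k|\le R,$$
and no others. Then project $\tilde f$ onto the $L^2$ ball of radius $L$, which cannot increase its error.

Write $\widehat b_{i1}(k)=\widehat f(k)+y_i(k)$. The vector $y_i(k)$ is a complex multiple of $\bar G_ik$, and $\sum_k|y_i(k)|^2\le C$. Before projection, the error at frequency $k$ is
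$$(I-Q_k)(y_1+\beta_1+\zeta_1)+Q_k(y_2+\beta_2+\zeta_2),$$
where $\beta_i,\zeta_i$ are the errors for group $(i,1)$. On $\Omega$ and for $k\ne0$, both $Q_k$ and $I-Q_k$ have norm at most $C/\theta_k$. Since $(I-Q_k)\tilde G_1k=Q_k\tilde G_2k=0$,
$$|(I-Q_k)y_1|+|Q_ky_2|\le C\theta_k^{-1}\Delta\,(|y_1|+|y_2|).$$
At $k=0$, the $y_i$ vanish.

Use the second bound in (7) for the $\zeta_i$, and $\theta_k^{-2}\le CR^3$ for the other terms. Adding the Fourier tail and the contribution of $\Omega^c$ gives
$$\mathbb E\|\tilde f-f\|_2^2\le C\Big(\frac{R^d}n+R^3R^{-2s-4}+R^{-2s}+R^{-2s-1}\Big)\le Cn^{-2s/(2s+d)}.$$
This estimator uses only video.

**Lower bound with actions.** Keep the bodies and value functions of the fixed instance. Divide the torus into $R^d$ cubes of side $1/R$, with corners $x_l$. For a nonzero smooth bump $\chi$ supported in $(0,1)^d$, set
$$f_\omega=\varepsilon R^{-s}\sum_l\omega_l\,\chi\big(R(x-x_l)\big)e_1,\qquad\omega\in\{0,1\}^{R^d}.$$
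Define the goals by (2). For small $\varepsilon$, all these instances lie in $\mathcal C$. The actions $-B_i^\top\nabla V_{ij}(X_t)$ are the same function of the video in all of them, so they add no information.

The state densities are uniformly bounded. By Girsanov's theorem, changing one $\omega_l$ gives Kullback–Leibler divergence at most $Cn\varepsilon^2R^{-2s-d}$, which is at most $1/2$ for small $\varepsilon$. It changes $f_\omega$ by $c\varepsilon^2R^{-2s-d}$ in squared norm. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the risk below by a constant times the sum of these separations, which is $c\varepsilon^2R^{-2s}$. This proves (8) for both kinds of data.

**Lower bound with one body.** Suppose that only body $i$ is seen. In the fixed instance, replace $f=0$ by $G_i\nabla\varphi$ and both $V_{ij}$ by $V_{ij}+\varphi$, for a small nonconstant $\varphi$. Keep the other body's values and define the goals by (2). The new instance lies in $\mathcal C$, and the clips of body $i$ have the same law. Every estimator therefore has risk at least $\|G_i\nabla\varphi\|_2^2/4$ in one of the two instances. □

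### A.6 Examples of the Common Gradient Space

Let $d=2$, $G_1=I$, and let $G_2$ be constant. The Fourier coefficient of a common gradient field at $k\ne0$ must be a multiple of both $k$ and $G_2k$. Hence $\mathcal N$ consists of the gradient fields supported on the frequencies with $\det[k,G_2k]=0$.

| $G_2$ | $\det[k,G_2k]$ | Physics hidden from video |
|---|---|---|
| $2I$ | $0$ | Every gradient field |
| $\operatorname{diag}(1,2)$ | $k_1k_2$ | The fields $\nabla(\varphi_1(x_1)+\varphi_2(x_2))$ |
| $\begin{pmatrix}2&1\\1&1\end{pmatrix}$ | $k_1^2-k_1k_2-k_2^2$ | None |

In the last row, the determinant has no nonzero integer root because $\sqrt5$ is irrational. In all three rows, both bodies are fully actuated. A stronger copy of the first body removes none of the ambiguity, while a body with suitably different geometry removes all of it.
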